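# Sharp Horizon Dependence of Suboptimal Moving Horizon Estimation using Truncated Conjugate Gradient Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer-based warm start makes suboptimal moving horizon estimation robustly stable for every horizon $N$ and every number of solver iterations. For undiscounted costs, however, the known error bounds grow with $N$. We show that standard solvers really produce such growth. Consider an unconstrained linear system, a quadratic cost, and exact conjugate gradient iterations on the state sequence. The peak-to-peak noise gain, maximized over the number of iterations, is at most $N^{\theta/2+o(1)}$, where $\theta$ is an explicit function of an effective condition number $\kappa$. The exponent is positive exactly for $\kappa>2$, and a scalar random walk then attains it. With unit weights its gain is $N^{1/6+o(1)}$, although the gain is bounded both without optimization and at convergence. For a smooth nonlinear example, one line-search Newton step attains the order $\sqrt N$ of the solver-independent bound.

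## 1. INTRODUCTION

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a trajectory to the last $N$ measurements. In real time, the solver must often be stopped before it converges, so guarantees are needed for its intermediate iterates.

Schiller, Knüfer and Müller (2021) obtained such a guarantee from an auxiliary observer. They showed that every feasible solution whose cost does not exceed that of the observer trajectory yields a robustly stable estimate. Their constants grow exponentially with $N$, and they name guarantees that improve with the horizon as a goal. Later work removed the growth by changing the optimization problem. Schiller and Müller (2023) discount the cost over time, and Schiller, Wu and Müller (2023) additionally optimize over observer trajectories. Other results address particular solvers. Alessandri and Gaggero (2017) study gradient, conjugate gradient (CG) and Newton iterations, and Gharbi et al. (2020) prove nominal stability after any number of mirror descent steps with bounded step sizes.

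All of these results are upper bounds. The cost decrease condition admits solutions that spend the cost of the entire window on its last step, and one might expect that no reasonable solver behaves in this way. CG seems particularly safe, since on quadratic problems it decreases both the cost and the Euclidean distance to the optimal trajectory (Hestenes and Stiefel, 1952).

We show that this expectation is false and determine by how much. For unconstrained linear systems with an undiscounted quadratic cost, we find the sharp growth exponent of the gains under CG iterations on the state sequence (Theorems 8 and 11). In the matching example, the observer makes no error at all. We also give a nonlinear system for which one Newton step attains the horizon dependence proved by Schiller, Knüfer and Müller (Theorem 13).

The main tool is a dimension-free inequality: the CG polynomial can be large only if the residual is already small (Lemma 7). We use the classical link between CG and orthogonal polynomials (Liesen and Strakoš, 2013), together with potential theory, which Beckermann and Kuijlaars (2001), among others, applied to CG. Liesen and Tichý (2005) study worst-case CG convergence for tridiagonal Toeplitz matrices in the energy norm, and Eicke et al. (1990) show instability of CG for ill-posed problems. Our problems are uniformly well conditioned, and the instability concerns one entry of the iterate. Making orthogonal polynomials large by adding mass to a small background measure is familiar from Steklov's problem (Aptekarev et al., 2016). To our knowledge, Lemma 7 and the resulting exponent are new.

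Section 2 defines the estimator and the exponent. Section 3 proves the upper bounds, and Section 4 constructs the examples.

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|x|_P^2=x^\top Px$, and $[e]_i$ for the $i$th block of $e$. The maximum of $|p|$ on an interval $I$ is $\|p\|_I$, and $\operatorname{Leb}$ is Lebesgue measure. The letter $c$ denotes positive constants that may change between occurrences. They never depend on the horizon, the time, the iteration number, the initial conditions or the disturbances.

## 2. PROBLEM SETUP

### 2.1 System, estimator and gains

Consider a system and an auxiliary observer of the form

$$
\begin{aligned}
x(t+1)&=f(x(t))+w(t), & y(t)&=h(x(t))+v(t),\\
z(t+1)&=f(z(t))+L\nu(t), & \nu(t)&=y(t)-h(z(t)),
\end{aligned}\tag{1}
$$

with initial states $x_0,z_0\in\mathbb R^n$ and without set constraints. At time $t$, let $M=\min\{t,N\}$. Eliminating the estimated disturbances turns the MHE problem into the minimization of

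$$
J(\chi)=|\chi_0-z(t-M)|_P^2+\sum_{i=0}^{M-1}\Big(|\chi_{i+1}-f(\chi_i)|_Q^2+|y(t-M+i)-h(\chi_i)|_R^2\Big)\tag{2}
$$

over the state sequence $\chi=(\chi_0,\dots,\chi_M)$, where $P,Q,R\succ0$.

The solver acts on $\chi$ and starts at the candidate solution $\chi^0=(z(t-M),\dots,z(t))$. Its iterates satisfy $J(\chi^k)\le J(\chi^0)$, and the estimate after $k$ iterations is $\hat x^k(t)=[\chi^k]_M$. This is an instance of the estimator of Schiller, Knüfer and Müller (2021), with their prior and their candidate solution.

**Definition 1 (Gains).** For $\lambda\in(0,1)$, let

$$
D_\lambda(t)=\lambda^t|x_0-z_0|+\sum_{\tau=1}^t\lambda^\tau\big(|w(t-\tau)|+|v(t-\tau)|\big).
$$

The *stability constant* $K(N,\lambda)$ is the smallest $K\in[0,\infty]$ such that $|x(t)-\hat x^k(t)|\le KD_\lambda(t)$ for all $k$, $t$, initial conditions and disturbances. The *peak-to-peak gain* $G(N,k)$ is the supremum of $|x(t)-\hat x^k(t)|$ over all $t$, all $x_0=z_0$, and all disturbances with $|w(\cdot)|,|v(\cdot)|\le1$. We put $G(N)=\sup_kG(N,k)$.

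A finite $K(N,\lambda)$ expresses robust global exponential stability (RGES), uniformly in the number of iterations.

Suppose that the system is incrementally exponentially input/output-to-state stable (e-IOSS), $h$ is Lipschitz, and the observer is RGES. Then, for every solver and every $\lambda$ sufficiently close to one,

$$
K(N,\lambda)\le c\lambda^{-N},\qquad G(N)\le c\sqrt N.\tag{3}
$$

The first bound is the main theorem of Schiller, Knüfer and Müller (2021), with both of their decay rates set to $\lambda$. The second follows from their argument: unit disturbances give a candidate cost of at most $cN$, so each residual in (2) is at most $c\sqrt N$, and the e-IOSS inequality applies. We use (3) only for comparison.

### 2.2 Conjugate gradient iterations

**Assumption 2.** The system is linear, with $f(x)=Ax$ and $h(x)=Cx$, and $A-LC$ is Schur.

In this case $J(\chi)=J(\chi^*)+|\chi-\chi^*|_H^2$, where $\chi^*$ is the minimizer and the block tridiagonal matrix $H$ depends only on $M$ and the fixed matrices. Let $e_k=\chi^k-\chi^*$ and $g=He_0$. Differentiating (2) at $\chi^0$ gives

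$$
[g]_i=QL\nu_{i-1}-(A^\top QL+C^\top R)\nu_i,\tag{4}
$$

where $\nu_i=\nu(t-M+i)$ for $0\le i<M$ and $\nu_{-1}=\nu_M=0$.

**Assumption 3.** There are $0<a\le1<\kappa$ and an integer $m\ge0$ such that, for every $M$, the eigenvalues of $H$ lie in $[a,\kappa]$ and at most $m$ of them, counted with multiplicity, are smaller than one.

We call $\kappa$ an *effective condition number*. Assumption 3 only fixes notation. Indeed, the identity

$$
\chi_{i+1}=(A-LC)\chi_i+(\chi_{i+1}-A\chi_i)+LC\chi_i
$$

and Young's convolution inequality give $|\chi|^2\le c|\chi|_H^2$, while clearly $|H|\le c$. Hence Assumption 3 holds with $m=0$ after multiplying $J$ by a constant, which does not change the CG iterates.

The CG iterate $\chi^k$, in exact arithmetic, minimizes $J$ over $\chi^0+\operatorname{span}\{g,\dots,H^{k-1}g\}$. We use the following standard facts (Liesen and Strakoš, 2013). For real polynomials, put

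$$
\langle r_1,r_2\rangle=g^\top r_1(H)r_2(H)g.
$$

Then $e_k\ne0$ if and only if this form is positive definite on polynomials of degree at most $k$. In that case

$$
e_k=p_k(H)e_0,\qquad p_k(\zeta)=\prod_{j=1}^k(1-\zeta/\xi_j),
$$

and $p_k$ is orthogonal to all polynomials of lower degree. The zeros $\xi_j$ are simple and are the eigenvalues of a compression of $H$. By interlacing, they lie in $[a,\kappa]$ and at most $m$ of them are below one. Bounding each factor gives

$$
\|p_k\|_{[a,\kappa]}\le c\max\{\kappa-1,\,1-a/\kappa\}^k.\tag{5}
$$

Finally, the relative residual $\delta_k=|p_k(H)g|/|g|$ satisfies

$$
\delta_k\le c\varrho^k,\qquad |e_k|\le c\delta_k|e_0|,\qquad \varrho=\frac{\sqrt\kappa-\sqrt a}{\sqrt\kappa+\sqrt a}.\tag{6}
$$

### 2.3 Growth exponent

For $s>1$, let $\gamma_s$ be the Green function of $\mathbb C\setminus[1,s]$ with pole at infinity. It vanishes on $[1,s]$, is harmonic elsewhere, and at the remaining real points equals

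$$
\gamma_s(\zeta)=\operatorname{arcosh}\left|\frac{2\zeta-s-1}{s-1}\right|.
$$

We need two of its properties (Saff and Totik, 1997). The mean of $\xi\mapsto\ln|\xi-\zeta|$ under the arcsine distribution on $[1,s]$ is $\gamma_s(\zeta)+\ln\frac{s-1}4$. Also, every polynomial $r$ of degree at most $k$ obeys the Bernstein–Walsh inequality

$$
|r(\zeta)|\le\|r\|_{[1,s]}\,e^{k\gamma_s(\zeta)},\qquad\zeta\in\mathbb C.\tag{7}
$$

**Definition 4 (Growth Exponent).** For $\kappa>1$, let

$$
\theta=\theta(\kappa)=\sup_{1<s<\kappa}\left(1-\frac{\gamma_s(0)}{\gamma_s(\kappa)}\right).
$$

**Lemma 5.** *If $\kappa\le2$, then $\theta=0$. If $\kappa>2$, then $0<\theta<1$ and the supremum is attained at an $s$ with*

$$
\frac1{1-\theta}=\frac{\gamma_s(\kappa)}{\gamma_s(0)}=\sqrt{\frac{s(\kappa-1)}{\kappa-s}}.\tag{8}
$$

*Moreover, $\theta(5)=1/3$ and $\theta(\kappa)\to1$ as $\kappa\to\infty$.*

**Proof.** Write $\gamma_s(0)=2\alpha$ and $\gamma_s(\kappa)=2\beta$. Then $\sinh^2\alpha=1/(s-1)$ and $\cosh\beta=\sqrt{\kappa-1}\sinh\alpha$. As $s\downarrow1$, we have $\alpha\to\infty$ and

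$$
\gamma_s(\kappa)-\gamma_s(0)\to\ln(\kappa-1),\tag{9}
$$

so $\beta/\alpha\to1$. As $s\uparrow\kappa$, we have $\beta/\alpha\to0$.

If $\kappa\le2$, then $\beta<\alpha$ throughout, so $\theta=0$. If $\kappa>2$, then (9) shows that $\beta/\alpha$ has an interior maximum exceeding one. At that point $\beta/\alpha=d\beta/d\alpha=\coth\alpha\coth\beta$, which is (8).

For $\kappa=5$,

$$
\cosh(3\alpha/2)-\cosh\beta=\cosh(\alpha/2)\big(2\sinh(\alpha/2)-1\big)^2.
$$

Thus $\beta\le3\alpha/2$, with equality at $s=9/5$. Finally, for $s=(\kappa+1)/2$, the value $\beta$ is constant while $\alpha\to0$ as $\kappa\to\infty$. ∎

## 3. UPPER BOUNDS FOR SUBOPTIMAL MHE

Two lemmas prepare the upper bound. The first localizes the error in time. It uses exponential weights in the manner of Combes and Thomas (1973), and the familiar fact that a Krylov iteration moves information by only one index per step (see, e.g., Rüde, 2026).

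**Lemma 6.** *Let Assumptions 2 and 3 hold, let $\lambda<1$ be sufficiently close to one, and put $W=\operatorname{diag}(\lambda^{M-i}I_n)_{i=0}^M$. Then*

$$
|We_0|\le cD_\lambda(t),\qquad |x(t)-\hat x^k(t)|\le cD_\lambda(t)+|[e_k]_M|.\tag{10}
$$

*Every polynomial $p$ of degree at most $k$ satisfies*

$$
|[p(H)e_0]_M|\le c\lambda^{-k}\|p\|_{[a,\kappa]}D_\lambda(t).\tag{11}
$$

*If $x_0=z_0$ and $|w(\cdot)|,|v(\cdot)|\le1$, then $|e_0|\le c\sqrt N$.*

**Proof.** Fix $\rho<1$ larger than the spectral radius of $A-LC$. Then $|x(j)-z(j)|\le cD_\rho(j)$ and $|\nu(j)|\le cD_\rho(j)+|v(j)|$. For $\lambda>\rho$, summing geometric series gives

$$
\sum_{j<t}\lambda^{t-j}|\nu(j)|\le cD_\lambda(t).
$$

By (4), $|Wg|\le cD_\lambda(t)$.

Conjugation by $W$ multiplies the off-diagonal blocks of $H$ by $\lambda^{\pm1}$. For $\lambda$ near one, therefore,

$$
|WHW^{-1}-H|\le2|QA|(\lambda^{-1}-1)\le a/2.
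$$

Since $(WHW^{-1})We_0=Wg$, we obtain $|We_0|\le2|Wg|/a$. The second part of (10) follows from $\hat x^k(t)=z(t)-[e_0]_M+[e_k]_M$.

Because $H$ is block tridiagonal, $[p(H)e_0]_M$ does not change when all but the last $k+1$ blocks of $e_0$ are set to zero. The remaining vector has norm at most $\lambda^{-k}|We_0|$, which proves (11).

For unit disturbances and $x_0=z_0$, all innovations are bounded. Hence $|e_0|\le|g|/a\le c\sqrt N$. ∎

The bound (5) permits exponential growth of $p_k$ when $\kappa>2$. The next lemma limits this growth in terms of the progress already made.

**Lemma 7.** *Under Assumption 3, if $e_k\ne0$, then*

$$
\|p_k\|_{[a,\kappa]}\le c\,\delta_k^{-\theta/(1-\theta)},\tag{12}
$$

*where $c$ depends only on $a$, $\kappa$ and $m$.*

**Proof.** The case $k=0$ is trivial, and the case $\kappa\le2$ follows from (5). Let $k\ge1$ and $\kappa>2$. Normalize $|g|=1$ and write $p=p_k$ and $\delta=\delta_k$.

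*Step 1: $|p|$ is rarely much smaller than $\delta$.* We have $1/p(\zeta)=\sum_jb_j/(\zeta-\xi_j)$ with $b_j=1/p'(\xi_j)$. The polynomial

$$
r(\zeta)=\sum_j|b_j|\frac{p(\zeta)}{\zeta-\xi_j}
$$

has degree $k-1$ and equals $\pm1$ at each $\xi_j$. Thus $r^2-1$ is $p$ times a polynomial of degree less than $k$, and orthogonality gives $\langle r,r\rangle=1$. Moreover, $\zeta r-(\sum_j|b_j|)p$ has degree less than $k$. Hence

$$
\delta^2\sum_j|b_j|=\langle p,\zeta r\rangle\le\kappa\delta.
$$

Boole's identity (see Loomis, 1946) states that, for positive $\beta_j$ and $Y$, the set of real $\zeta$ with $|\sum_j\beta_j/(\zeta-\xi_j)|>Y$ has measure $2\sum_j\beta_j/Y$. Applying it separately to the positive and the negative $b_j$ gives

$$
\operatorname{Leb}\{\zeta\in\mathbb R:\ \delta/|p(\zeta)|>Y\}\le4\kappa/Y.\tag{13}
$$

*Step 2: an inequality for a single zero.* Take $s$ from (8) and put $\Theta=1/(1-\theta)$. Consider

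$$
\Phi(\xi)=\frac{\kappa\Theta}{\sqrt s\,\xi(\xi-\kappa)}\sqrt{\frac{\xi-s}{\xi-1}},\qquad \xi\in\mathbb C\setminus[1,s],
$$

with the branch of the root that tends to one at infinity. Its residue at $0$ is $-\Theta$, and by (8) its residue at $\kappa$ is $1$. Cauchy's formula yields

$$
\Phi(\xi)=\frac1{\xi-\kappa}-\frac\Theta\xi+\int_1^s\frac{d\sigma(\zeta)}{\xi-\zeta},\qquad
d\sigma(\zeta)=\frac{\kappa\Theta}{\pi\sqrt s\,\zeta(\kappa-\zeta)}\sqrt{\frac{s-\zeta}{\zeta-1}}\,d\zeta.
$$

The measure $\sigma$ is positive. Its mass is $\Theta-1$, because $\Phi(\xi)=O(\xi^{-2})$ at infinity. For $\xi>0$, define

$$
F(\xi)=\ln|1-\kappa/\xi|+\int\ln|1-\zeta/\xi|\,d\sigma(\zeta).
$$

This function is continuous except at $\kappa$, where it is $-\infty$. Away from $1$, $s$ and $\kappa$, its derivative is $\operatorname{Re}\Phi$, understood as a boundary value on $(1,s)$. These boundary values of $\Phi$ are purely imaginary, so $F$ is constant on $[1,s]$. Averaging under the arcsine distribution and using (8) shows that the constant is

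$$
\gamma_s(\kappa)-\gamma_s(0)-(\Theta-1)\gamma_s(0)=0.
$$

By the sign of $\Phi$, the function $F$ decreases on $(s,\kappa)$ and increases to zero on $(\kappa,\infty)$. Consequently $F\le0$ on $[1,\infty)$. On $[a,1)$, the definition gives $F\le\Theta\ln(\kappa/a)$.

*Step 3: summation over the zeros.* Let $\zeta_0\in[a,\kappa]$. The numbers $\kappa\xi_j/\zeta_0$ are all at least $a$, and at most $m$ of them are below one. Therefore

$$
\ln|p(\zeta_0)|+\int\ln|p(\zeta_0\zeta/\kappa)|\,d\sigma(\zeta)=\sum_jF(\kappa\xi_j/\zeta_0)\le c.\tag{14}
$$

The density of $\sigma$ is at most $c(\zeta-1)^{-1/2}$, so $\sigma(B)\le c\sqrt{\operatorname{Leb}B}$ for every Borel set $B$. With (13) and $\zeta_0\ge a$, this gives

$$
\int\ln\frac{\delta}{|p(\zeta_0\zeta/\kappa)|}\,d\sigma(\zeta)\le\int_1^\infty cY^{-1/2}\frac{dY}Y\le c.
$$

Adding this to (14) yields $\ln|p(\zeta_0)|+(\Theta-1)\ln\delta\le c$, which is (12). ∎

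**Theorem 8.** *Let Assumptions 2 and 3 hold, and apply CG to (2).*

1. *For every $\theta'\in(\theta(\kappa),1)$ and every $\lambda<1$ sufficiently close to one,*
$$K(N,\lambda)\le c\lambda^{-\theta'N},\qquad G(N)\le cN^{\theta'/2}.$$
2. *If $\kappa<2$, then $G(N)$ is bounded in $N$, and so is $K(N,\lambda)$ for $\lambda$ sufficiently close to one.*
3. *If $\kappa\ge2$, then $\sup_NG(N,k)\le(\kappa-1+o(1))^k$ as $k\to\infty$.*

**Proof.** By (10), it suffices to bound $[e_k]_M$ when $e_k\ne0$. Put

$$
\iota=\frac{\theta'}{1-\theta'}-\frac\theta{1-\theta}>0.
$$

For $\lambda\ge\varrho^\iota$, inequality (6) gives $\lambda^{-k}\le c\delta_k^{-\iota}$. From (11), (12) and (6), we obtain the two bounds

$$
|[e_k]_M|\le c\delta_k^{-\theta'/(1-\theta')}D_\lambda(t),\qquad |[e_k]_M|\le c\delta_k|e_0|.
$$

Their geometric mean with weights $1-\theta'$ and $\theta'$ is

$$
|[e_k]_M|\le cD_\lambda(t)^{1-\theta'}|e_0|^{\theta'}.
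$$

In general, $|e_0|\le\lambda^{-N}|We_0|\le c\lambda^{-N}D_\lambda(t)$. For unit disturbances and $x_0=z_0$, we have $D_\lambda(t)\le c$ and $|e_0|\le c\sqrt N$. This proves the first claim.

For the other claims, insert (5) into (11). If $\kappa<2$, choose $\lambda\ge\max\{\kappa-1,1-a/\kappa\}$. If $\kappa\ge2$, we obtain $G(N,k)\le c((\kappa-1)/\lambda)^k$ for every $\lambda$ near one. ∎

**Remark 9.** By (10), the gains are bounded in $N$ both for $k=0$ and at convergence. By (11), they are also bounded in $N$ and $k$ for every iteration whose error polynomials have degree at most $k$ and decay geometrically on $[a,\kappa]$. This includes gradient descent with $p_k=(1-\zeta/\kappa)^k$. It also includes the Chebyshev iteration on $[a,\kappa]$, which satisfies the same convergence bound (6) as CG. The growth established next is therefore caused by the data-dependent coefficients of CG.

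## 4. EXAMPLES ATTAINING THE BOUNDS

### 4.1 Conjugate gradients for a random walk

Consider the scalar case

$$
A=C=R=1,\qquad P=Q=q>\tfrac14,\qquad 0<L<2.\tag{15}
$$

The matrix $H$ has off-diagonal entries $-q$ and diagonal entries $1+2q$, except that the last diagonal entry is $q$. It is a negative rank-one perturbation of a Toeplitz matrix with spectrum in $(1,1+4q)$. Together with the uniform lower bound from Section 2.2, this gives Assumption 3 with $m=1$ and $\kappa=1+4q>2$.

Given any numbers $\nu_0,\dots,\nu_{N-1}$, choose

$$
x_0=z_0=0,\qquad v(i)=\nu_i,\qquad w(i)=L\nu_i.\tag{16}
$$

By induction, $z(i)=x(i)$ for all $i\le N$. The observer is thus exact, and its innovations are the $\nu_i$.

We place low-frequency packets early in the window and one impulse at its end. The packets dominate the inner products, so CG acts as if the spectrum were $[1,s]$. It then amplifies the high-frequency part of the impulse.

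**Lemma 10.** *Consider (15). Fix $\varepsilon>0$ and $s\in(1,\kappa)$, put $\Gamma=\gamma_s(\kappa)$ and $\Delta=\Gamma-\gamma_s(0)$, and suppose that $\Delta>0$. There are positive integers $d$ and $k_0$ with the following property. For all integers $k\ge k_0$, $j\ge1$ and $N\ge(j+1)dk$, there is a sequence with*

$$
|\nu_i|\le\frac{k^2e^{k\Gamma}}{\sqrt j}\ \text{ for } i<jdk,\qquad \nu_{N-1}=1,\qquad \nu_i=0\ \text{ otherwise},
$$

*such that CG applied to the data (16) gives $|\hat x^k(N)-x(N)|\ge e^{k(\Delta-\varepsilon)}$.*

**Proof.** All constants below are independent of $j$ as well.

*Step 1: constants.* Put $\bar s=(s+\kappa)/2$. Fix $\bar s<\kappa_1<\kappa_2<\kappa$ with

$$
\gamma_s(\kappa_1)\ge\max\{\gamma_s(0),\,\Gamma-\varepsilon\}.
$$

By Harnack's inequality, there is a constant $c_H$ such that $U\le c_HU(0)$ on $[\kappa_2,\kappa]$ for every nonnegative harmonic function $U$ on $\Omega=\mathbb C\setminus[a,\bar s]$. Choose $s'\in(s,\bar s)$ so close to $s$ that $\eta=2(\gamma_s(0)-\gamma_{s'}(0))>0$ satisfies

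$$
(c_H+1)\eta\le\gamma_s(\kappa_2)-\gamma_s(\kappa_1).\tag{17}
$$

Let $S=k^4e^{2k\Gamma}$. For some integer $d_0$ independent of $k$, there is a polynomial $\psi$ of degree at most $d_0k$ with

$$
0\le\psi\le1\ \text{on }[1,\kappa],\qquad \psi\ge\tfrac12\ \text{on }[1,s],\qquad S\psi^2\le1\ \text{on }[s',\kappa].\tag{18}
$$

Indeed, take $d_0k$ independent random variables with values in $\{1,\kappa\}$ and mean $\zeta$. Let $\psi(\zeta)$ be the probability that their average is at most $(s+s')/2$. Since $\ln S=O(k)$, Hoeffding's inequality gives (18) for large $d_0$. Put $d=2d_0+8$.

*Step 2: data.* Let $t=N$, and let $u_0,\dots,u_N$ be the unit vectors. Define

$$
(\nu_0,\dots,\nu_N)^\top=u_{N-1}+\sqrt{S/j}\,\sum_{l=1}^j\psi(H)u_{(l-1/2)dk}.
$$

The $l$th packet is supported in $[(l-1)dk+4k,\ ldk-4k]$. After applying (4) and then a polynomial in $H$ of degree at most $k$, the $j+1$ summands still have disjoint supports, and no packet reaches an end of the window.

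On the packets, $H$ therefore acts as a convolution with symbol $1+2q-2q\cos\varphi$. For uniformly distributed $\varphi$, this symbol has the arcsine distribution $\omega$ on $[1,\kappa]$. By Parseval's identity, each vector $\psi(H)u_{(l-1/2)dk}$ has norm at most one, which gives the stated bound on $\nu_i$.

The map (4) has symbol $qLe^{-\mathrm i\varphi}-1-qL$. Its squared modulus, viewed as a function $B$ on $[1,\kappa]$, satisfies $1\le B\le\kappa^2$. The final impulse contributes to $g$ the vector

$$
qLu_N-(1+qL)u_{N-1}=b(H)u_N,\qquad b(\zeta)=(1+qL)\zeta/q-1,
$$

whose norm is at most $\kappa$. Let $\mu_N$ be the spectral probability measure of $H$ at $u_N$. For polynomials of degree at most $k$, we conclude that

$$
\langle r_1,r_2\rangle=\int r_1r_2\,d\mu,\qquad d\mu=S\psi^2B\,d\omega+b^2\,d\mu_N.
$$

The measure $\mu$ is supported in $[a,\kappa]$. By (18), its total mass is at most $cS$, its mass outside $[1,s']$ is at most $c$, and it dominates $cS\operatorname{Leb}$ on $[1,s]$. Expansion in Legendre polynomials gives, for $\deg r\le k$,

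$$
\|r\|_{[1,s]}^2\le\frac{(k+1)^2}{s-1}\int_1^sr^2\,d\zeta\le\frac{ck^2}S\int r^2\,d\mu.\tag{19}
$$

In particular, $e_k\ne0$. Write $p=p_k$.

*Step 3: the zeros of $p$.* Let $\xi$ be a zero and put $r=p/(\zeta-\xi)$. Orthogonality gives $\int(\zeta-\xi)r^2\,d\mu=0$. By (7) and (19),

$$
\int_{\zeta>s'}r^2\,d\mu\le ce^{2k\Gamma}\|r\|_{[1,s]}^2\le ck^{-2}\int r^2\,d\mu.
$$

Hence $\xi\le s'+ck^{-2}$. For large $k$, all zeros lie in $[a,\bar s]$.

*Step 4: the size of $p$.* Let $T$ be the Chebyshev polynomial of degree $k$ for $[1,s']$, normalized by $T(0)=1$. It satisfies

$$
|T(\zeta)|\le2e^{k(\gamma_{s'}(\zeta)-\gamma_{s'}(0))}.
$$

On $[0,\kappa]$ we have $\gamma_{s'}\le\gamma_s\le\Gamma$. The mass bounds for $\mu$ thus give $\int T^2d\mu\le cSe^{-2k\gamma_{s'}(0)}$.

Since $p$ is orthogonal to the polynomial $(T-p)/\zeta$, we have $\int p^2\zeta^{-1}d\mu\le\int T^2\zeta^{-1}d\mu$. By (19), for large $k$,

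$$
\|p\|_{[1,s]}\le cke^{-k\gamma_{s'}(0)}\le e^{k(\eta-\gamma_s(0))}.
$$

By (7), the function

$$
U(\zeta)=\eta+\gamma_s(\zeta)-\gamma_s(0)-k^{-1}\ln|p(\zeta)|
$$

is therefore nonnegative on $\mathbb C$. It is harmonic on $\Omega$ by Step 3, and $U(0)=\eta$. Put

$$
E=e^{k(\eta+\gamma_s(\kappa_1)-\gamma_s(0))}\ge\max\{1,e^{k(\Delta-\varepsilon)}\}.
$$

Nonnegativity of $U$, Harnack's inequality and (17) give

$$
|p|\le E\ \text{ on }[a,\kappa_1],\qquad |p|\ge e^{k\eta}E\ \text{ on }[\kappa_2,\kappa].\tag{20}
$$

*Step 5: the estimation error.* We have $\chi^k-\chi^0=(p(H)-I)H^{-1}g$, which is a polynomial of degree $k-1$ in $H$ applied to $g$. The packets do not reach its last entry. Since $z(N)=x(N)$,

$$
\hat x^k(N)-x(N)=\int(p(\zeta)-1)\frac{b(\zeta)}\zeta\,d\mu_N(\zeta).
$$

On $[\kappa_1,\kappa]$, the polynomial $p$ has constant sign, and $b\ge1$ because $\kappa_1>1+2q$. Thus (20) implies

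$$
|\hat x^k(N)-x(N)|\ge\big(\kappa^{-1}\mu_N([\kappa_2,\kappa])\,e^{k\eta}-c\big)E.\tag{21}
$$

With its indices reversed, $H$ is a leading section of a fixed semi-infinite Jacobi matrix with essential spectrum $[1,\kappa]$. The first unit vector is cyclic for that matrix, so its spectral measure assigns positive mass to $(\kappa_2,\kappa)$. Each moment of $\mu_N$ equals the corresponding moment of this measure for large $N$, so $\mu_N$ converges weakly to it. Hence $\liminf_N\mu_N([\kappa_2,\kappa])>0$. As $N\ge k$, the right-hand side of (21) exceeds $E$ for large $k$. ∎

**Theorem 11.** *Apply CG to (2) for the system (15), with any $L\in(0,2)$. Let $\kappa=1+4q$ and $0<\theta'<\theta(\kappa)$.*

1. *For all large $N$, there is $k=O(\ln N)$ with $G(N,k)\ge N^{\theta'/2}$. Consequently,*
$$G(N)=N^{\theta(\kappa)/2+o(1)}.$$
2. *For every $\lambda<1$ sufficiently close to one, $K(N,\lambda)\ge\lambda^{-\theta'N}$ for all large $N$.*
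3. *As $k\to\infty$, $\sup_NG(N,k)=(\kappa-1+o(1))^k$.*

**Proof.** The upper bounds follow from Theorem 8. For the first two lower bounds, take $s$ from (8), so that $\Delta=\theta\Gamma$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(\Delta-\varepsilon)>\theta'\Gamma$.

For the first claim, apply Lemma 10 with

$$
k=\left\lfloor\frac{(1-\varepsilon)\ln N}{2\Gamma}\right\rfloor,\qquad j=\left\lfloor\frac N{dk}\right\rfloor-1.
$$

Then $k^2e^{k\Gamma}/\sqrt j\to0$, so $|v|\le1$ and $|w|\le2$ for large $N$. Halving the data halves every CG iterate. Therefore $G(N,k)\ge\frac12e^{k(\Delta-\varepsilon)}\ge N^{\theta'/2}$ for large $N$.

For the second claim, take $j=1$ and $k=\lfloor(1-\varepsilon)N\ln(1/\lambda)/\Gamma\rfloor$. If $\lambda$ is close enough to one, then $2dk\le\varepsilon N$, and Lemma 10 applies for large $N$. Its data satisfy

$$
D_\lambda(N)\le3+3dk^3e^{k\Gamma}\lambda^{N-dk}\le3+3dk^3\lambda^{\varepsilon N/2}\le c.
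$$

Hence $K(N,\lambda)\ge c^{-1}e^{k(\Delta-\varepsilon)}\ge\lambda^{-\theta'N}$ for large $N$.

For the third claim, use (9) to choose $s$ and $\varepsilon$ with $\Delta-\varepsilon$ arbitrarily close to $\ln(\kappa-1)$. Then apply Lemma 10 with $j\ge k^4e^{2k\Gamma}$ and halve the data. ∎

**Remark 12.** With unit weights, $\kappa=5$ and $G(N)=N^{1/6+o(1)}$. On sufficiently long horizons, $k$ iterations then have gain $(4+o(1))^k$. Since $K(N,\lambda)$ is nonincreasing in $\lambda$, the second claim also rules out subexponential growth of $K$ at every fixed decay rate. As $q\to\infty$, the exponents approach those in (3). Finally, Theorems 8 and 11 also hold for BFGS with exact line search and the identity as initial matrix, because its iterates on quadratic problems coincide with those of CG (Nocedal and Wright, 2006, Theorem 6.4).

### 4.2 One Newton step for a nonlinear system

Newton's method solves linear problems in one step. For nonlinear problems, a line search on the total cost can accept a large error at the end of the window in exchange for progress at its beginning. Consider

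$$
f(x)=(0,0,x_2)^\top,\qquad h(x)=(x_1,\ \phi(x_2))^\top,\qquad \phi(\xi)=\sin\xi+\sin^2\xi,\tag{22}
$$

with $L=0$ and identity weights. The map $f$ is linear and nilpotent, and $h$ is Lipschitz. Hence the system is e-IOSS, the observer is RGES, and (3) applies.

The solver computes the Newton direction $\pi$ from the exact Hessian, which will be positive definite at $\chi^0$. It accepts the full step whenever the Armijo condition

$$
J(\chi^0+\pi)\le J(\chi^0)+c_A\nabla J(\chi^0)^\top\pi
$$

holds, where $c_A\in(0,1/2)$ is fixed, and backtracks otherwise.

**Theorem 13.** *For (22) and this solver, every $\lambda\in(0,1)$ and all large $N$,*

$$
G(N,1)\ge c\sqrt N,\qquad K(N,\lambda)\ge c\lambda^{-N}.
$$

*Both lower bounds are reached after one iteration.*

**Proof.** Let $t=N$, $x_0=z_0=0$ and $w=0$. Then $x=z=0$, $y=v$ and $\chi^0=0$. The cost is

$$
\begin{aligned}
J={}&\chi_{0,3}^2+\sum_{i=0}^N(\chi_{i,1}^2+\chi_{i,2}^2)\\
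&+\sum_{i=0}^{N-1}\Big((\chi_{i+1,3}-\chi_{i,2})^2+(v_1(i)-\chi_{i,1})^2+(v_2(i)-\phi(\chi_{i,2}))^2\Big).
\end{aligned}
$$

Take $v(N-1)=(0,\bar v)^\top$ with $0<\bar v<1$, and $v_2(i)=0$ for $i<N-1$. Put $V^2=\sum_iv_1(i)^2$.

Replacing each variable $\chi_{i+1,3}$ by $\chi_{i+1,3}-\chi_{i,2}$ makes $J$ separable, and Newton's method is invariant under this linear change. We have $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)=2$. In the new variables, the Hessian at zero is therefore diagonal and positive, with entry $4(1-\bar v)$ for $\chi_{N-1,2}$. In the original variables, the Newton direction has the entries

$$
\pi_{i,1}=\frac{v_1(i)}2\quad(i<N),\qquad \pi_{N-1,2}=\pi_{N,3}=r:=\frac{\bar v}{2(1-\bar v)},
$$

and all other entries vanish. Every $r>0$ arises from some $\bar v$. Since $|\bar v-\phi|\le2$,

$$
J(\pi)-J(0)\le-\tfrac12V^2+r^2+4,\qquad \nabla J(0)^\top\pi=-V^2-2\bar vr.
$$

The full step is thus accepted if $r^2+r+4\le(\frac12-c_A)V^2$. For large $V$, this holds with $r=\frac12(\frac12-c_A)^{1/2}V$, and then $|\hat x^1(N)-x(N)|=r$.

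Taking $v_1(i)=1$ for all $i<N-1$ gives $V=\sqrt{N-1}$ and proves the first bound. Taking $v_1(0)=\lambda^{-N}$ and all other $v_1(i)=0$ gives $V=\lambda^{-N}$ and $D_\lambda(N)\le2$, which proves the second. ∎

## 5. CONCLUSIONS

With an undiscounted cost, the horizon dependence of observer-based suboptimal MHE cannot be removed by assuming a standard descent method. For CG on unconstrained linear problems, the sharp exponent is $\theta(\kappa)$, which becomes positive beyond $\kappa=2$. For nonlinear problems, one line-search Newton step can attain the full order of the solver-independent bounds. In the linear case, gradient and Chebyshev iterations with suitable coefficients fixed in advance avoid the growth without any change to the cost.

The lower bounds are worst-case statements in exact arithmetic. The CG results concern iterations on the state sequence without preconditioning. We have not determined the exponents for other parametrizations, for constrained problems, or for Gauss–Newton methods.

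## REFERENCES

Alessandri, A. and Gaggero, M. (2017). Fast moving horizon state estimation for discrete-time systems using single and multi iteration descent methods. *IEEE Trans. Autom. Control*, 62(9), 4499–4511.

Aptekarev, A., Denisov, S., and Tulyakov, D. (2016). On a problem by Steklov. *J. Amer. Math. Soc.*, 29, 1117–1165.

Beckermann, B. and Kuijlaars, A.B.J. (2001). Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39, 300–329.

Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 251–270.

Eicke, B., Louis, A.K., and Plato, R. (1990). The instability of some gradient methods for ill-posed problems. *Numer. Math.*, 58, 129–134.

Gharbi, M., Gharesifard, B., and Ebenbauer, C. (2020). Anytime proximity moving horizon estimation: Stability and regret. arXiv:2006.14303.

Hestenes, M.R. and Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49, 409–436.

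Liesen, J. and Strakoš, Z. (2013). *Krylov Subspace Methods: Principles and Analysis*. Oxford University Press.

Liesen, J. and Tichý, P. (2005). On the worst-case convergence of MR and CG for symmetric positive definite tridiagonal Toeplitz matrices. *Electron. Trans. Numer. Anal.*, 20, 180–197.

Loomis, L.H. (1946). A note on the Hilbert transform. *Bull. Amer. Math. Soc.*, 52, 1082–1086.

Nocedal, J. and Wright, S.J. (2006). *Numerical Optimization*, 2nd edition. Springer.

Rüde, U. (2026). Conjugate gradient methods are not efficient: Experimental study of the locality limitation. arXiv:2601.10322.

Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Schiller, J.D., Knüfer, S., and Müller, M.A. (2021). Robust stability of suboptimal moving horizon estimation using an observer-based candidate solution. *IFAC-PapersOnLine*, doi:10.1016/j.ifacol.2021.08.549. arXiv:2011.08723.

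Schiller, J.D. and Müller, M.A. (2023). Suboptimal nonlinear moving horizon estimation. *IEEE Trans. Autom. Control*, 68(4). arXiv:2108.13750.

Schiller, J.D., Wu, B., and Müller, M.A. (2023). A simple suboptimal moving horizon estimation scheme with guaranteed robust stability. *IEEE Control Syst. Lett.*, 7. arXiv:2203.16090.
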